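# A Note on the In-Sample Risk of Restricted Empirical Bayes Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Gu (2026) apply the Hodges–Lehmann restricted Bayes construction to the nonparametric maximum likelihood estimator of the prior in the Gaussian sequence model. They show that the maximal risk of the fitted Mallows rule, at a new observation, converges to its oracle value $1+t$. We show that this guarantee does not extend to the observations from which the rule was fitted. For a fixed contamination level and small $t$, the limiting maximal risk of a member of the sample is at most $1+Ct^{1/4}$. It is at least $1+t^{1/4+o(1)}$ for some priors with finite moments of all orders.

## 1. Introduction

In the Gaussian sequence model we observe $X_i=\theta_i+Z_i$, $i=1,\dots,n$. The $Z_i$ are independent with standard normal density $\varphi$, the $\theta_i$ are drawn independently from a prior $G_0$, and loss is quadratic. With $f_G=\varphi*G$, the Bayes rule under $G$ is $x+f_G'(x)/f_G(x)$. An empirical Bayes rule substitutes an estimate of $G_0$, such as the nonparametric maximum likelihood estimator (NPMLE) $\hat G_n$ of Kiefer and Wolfowitz (1956).

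Such rules can do well on average and badly for an unusual individual. Following Hodges and Lehmann (1952) and Mallows (1978), Koenker and Gu (2026) therefore use the Bayes rule for the least favorable $\epsilon$-contamination of $\hat G_n$. Their Theorem 3.2 has two conclusions. The risk averaged over the sample converges to that of the oracle rule built from $G_0$. The maximal pointwise risk converges to the oracle value $1+t$.

The second conclusion holds the fitted rule fixed and applies it to a new observation. But the individuals who need protection are in the sample, and each of them has helped to determine $\hat G_n$. We ask what guarantee they receive.

For small $t$, their worst-case excess risk is $t^{1/4+o(1)}$ rather than $t$ (Theorem 3.3). The ratio of actual to nominal excess risk is thus unbounded over priors, even in the limit $n\to\infty$. The priors that exhibit this can be arbitrarily close in total variation to a Gaussian prior.

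Two effects combine. Near an isolated atom of the initial prior, the Mallows rule has rapid oscillations of amplitude $t^{1/4+o(1)}$. For a new observation they average out. In the sample they do not, because the atom moves with the data, and its motion has a kink where the NPMLE acquires a second atom.

The closest earlier work on individual risk is that of Efron and Morris (1972), who studied limited translation rules with an estimated Gaussian prior. Bickel (1983) treated the restricted Bayes problem for a Dirac prior, including the limit of small $t$, and Bickel and Collins (1983) showed that least favorable contaminations are discrete. Frequencies of order $\sqrt{\log(1/t)}$, which govern our analysis, also underlie the Fisher information bounds of Barletta and Dytso (2026). Our trial contamination is a slowly varying lattice. That idea comes from the work of Abbott and Machta (2019) on channel capacity; see also Li (2026).

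## 2. Pointwise Risk and the Mallows Rule

We identify a rule $\delta(x)=x+g(x)$ with its translation $g$. Its bias is $b=\varphi*g$, and its risk is
$$
R(g,\theta)=\mathbb E\{Z+g(\theta+Z)\}^2=1+(\varphi*g^2)(\theta)+2b'(\theta).
$$
Write $r(G,g)=\int R(g,\theta)\,dG(\theta)$. Call $g$ *$t$-safe* if its *slack* $D=1+t-R(g,\cdot)$ is nonnegative.

Fix $\epsilon\in(0,1)$. The Mallows rule $g_G$ minimizes $(1-\epsilon)r(G,g)+\epsilon\sup_\theta R(g,\theta)$. We write its maximal risk as $1+t(G)$. The following facts are from Koenker and Gu (2026, Theorem 3.2 and Appendix B), who build on Hodges and Lehmann (1952) and Bickel and Collins (1983).

**(M1)** $g_G=f_P'/f_P$ with $P=(1-\epsilon)G+\epsilon H$, where the distribution $H$ is concentrated on $\{R(g_G,\cdot)=1+t(G)\}$. In particular $x+g_G(x)$ is smooth and nondecreasing.

**(M2)** $(1-\epsilon)r(G,g_G)+\epsilon\{1+t(G)\}\le1$ and $\|g_G\|_\infty\le\sqrt{2/\epsilon}$.

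**(M3)** $t(G)$ is continuous under weak convergence.

By strict convexity, $g_G$ is the unique minimizer of $r(G,\cdot)$ among $t(G)$-safe rules. Conversely, let $G$ have compact support and let $t>0$. The $t$-safe minimizer of $r(G,\cdot)$, denoted $g_{G,t}$, is the Mallows rule for some $\epsilon$. This is the Hodges–Lehmann equivalence: the minimal Bayes risk is convex and strictly decreasing in $t$, and $-\epsilon/(1-\epsilon)$ is a subgradient.

The NPMLE $\hat G_x$ from a sample $x=(x_1,\dots,x_N)$ is unique, discrete, and supported in the range of the data. It is characterized by
$$
\Lambda(\theta):=\frac1N\sum_{i=1}^N\frac{\varphi(x_i-\theta)}{f_{\hat G_x}(x_i)}\le1\quad\text{for all }\theta,\tag{1}
$$
with equality at its atoms (Lindsay, 1983; Lindsay and Roeder, 1993). Taking $\theta=x_i$ gives
$$
Nf_{\hat G_x}(x_i)\ge\varphi(0),\qquad \Lambda(\theta)\le\sum_i e^{-(x_i-\theta)^2/2}.\tag{2}
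$$

## 3. Restricted Bayes Rules in the Sample

For small $t$ define $k$, the large number $\omega$, and $A$ by
$$
k=\sqrt t,\qquad \omega^5e^{-\omega^2}=\pi k,\qquad A=\omega e^{-\omega^2/2}=(\pi k/\omega^3)^{1/2}.
$$
Then $\omega^2\sim\log(1/k)$ and $A=t^{1/4+o(1)}$.

### 3.1 A nearly Dirac prior

We first need the shape of the rule near a dominant atom. The proof appears in Appendix A.

**Proposition 3.1.** *Let $G=(1-w)\delta_0+w\delta_z$, with $0\le w\le\omega^{-2/3}$ and $1/2\le z\le1$. As $t\to0$,*
$$
g_{G,t}(x)=-A\{\sin\omega x+o(1)\},
$$
*uniformly in $w$, $z$ and $|x|\le2$.*

The bias of this rule is at most $k$, which is far smaller than $A$. The risk bound therefore depends on the oscillations cancelling.

### 3.2 Some small samples

For a finite sample put
$$
\Gamma(x_1,\dots,x_N)=g_{\hat G_x,t}(x_1).
$$
This is the translation that the first observation receives from the $t$-safe rule fitted to the whole sample. In this setting the cancellation fails. The proof appears in Appendix B.

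**Proposition 3.2.** *For every $\eta>0$ and all sufficiently small $t$, there are $\theta\in\mathbb R$ and a nonzero finite measure $\nu$ with at most two support points such that*
$$
\mathbb E\{Z+\Gamma(\theta+Z,Y_1,\dots,Y_m)\}^2\ge1+t^{1/4+\eta}.
$$
*Here $Y_1,\dots,Y_m$ are the points of a Poisson process with intensity $\varphi*\nu$, independent of $Z$.*

### 3.3 Restricted empirical Bayes rules

Let $\hat\delta_n(x)=x+g_{\hat G_n}(x)$ be the empirical Mallows rule, with $\hat G_n$ the NPMLE from $X_1,\dots,X_n$. Its maximal in-sample risk is
$$
\mathcal M_n(G_0)=\sup_{\theta\in\mathbb R}\mathbb E\{\hat\delta_n(X_1)-\theta\}^2,
$$
where $X_1\sim\mathcal N(\theta,1)$ and $X_2,\dots,X_n\sim f_{G_0}$ are independent. The proof of our main result appears in Appendix C.

**Theorem 3.3.** *Fix $\epsilon\in(0,1)$.*

*(i) There are absolute constants $C,t_0>0$ such that every prior with $t(G_0)\le t_0$ satisfies*
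$$
\limsup_{n\to\infty}\mathcal M_n(G_0)\le1+C\,t(G_0)^{1/4}.
$$

*(ii) For every $\eta>0$ and all sufficiently small $t>0$, there is a prior $G_0$ with $t(G_0)=t$ and*
$$
\liminf_{n\to\infty}\mathcal M_n(G_0)\ge1+t^{1/4+\eta}.
$$
*This prior has finite moments of all orders. It can be chosen within any prescribed total variation distance of a Gaussian prior.*

Small $t$ arises at any fixed $\epsilon$ when the prior is diffuse, since (M2) gives
$$
t(\mathcal N(0,\sigma^2))\le\frac{1-\epsilon}{\epsilon(1+\sigma^2)}.\tag{3}
$$

For comparison, the Huber rule for a Gaussian prior is the limited translation rule of Efron and Morris (1971). With translation limit $k$ its maximal risk is $1+k^2$. Any rule whose translation is bounded by $k$ has in-sample risk at most $(1+k)^2$, however it is chosen from the data. Its in-sample excess is thus $O(t^{1/2})$, much less than the $t^{1/4+o(1)}$ of the Mallows rule.

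## 4. Conclusion

The pointwise guarantee for the empirical Mallows rule is an out-of-sample guarantee. In the sample, the exponent of $t$ in the worst-case excess risk falls from $1$ to exactly $1/4$. Fitting the rule without the observation to which it is applied restores the limiting bound $1+t$, by (M2) and (M3), at the price of $n$ fits.

Our lower bound is asymptotic in $t$, and we make no claim about its size at the values tabulated by Koenker and Gu. It also uses priors whose tails are heavier than exponential. The in-sample risk for light-tailed priors remains to be determined.

## Appendix A: Proof of Proposition 3.1

Throughout, $t$ is small and $c,C$ are positive constants independent of $t$. Every fixed power of $\omega$ is $k^{o(1)}$. For functions we write $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$, and we use the standard bounds
$$
\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2),\qquad (1+|x|^j)|u(x)|\le\|\hat u\|_1+\|\hat u^{(j)}\|_1 .
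$$
Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

Call $g$ *regular* if it is $t$-safe and $g=f'/f$, where $f=\varphi*P$ for a finite measure $P$. We need four lemmas. The first starts from the differential inequality of Hodges and Lehmann (1951).

**Lemma A.1.** *A regular $g$ satisfies:*

*(a) $|b|\le k$, and $\int_Ig^2\le Ck$ for every interval $I$ of length at most $1/k$;*

*(b) $|\log f(x)-\log f(y)|\le C\sqrt k+k|x-y|$;*

*(c) $|f^{(j)}|\le C_{j,\rho}\,k^{1/2-\rho}f$ for every $j\ge1$ and $\rho>0$.*

*Proof.* We have $b^2+2b'\le\varphi*g^2+2b'\le k^2$. If $|b|>k$ somewhere, this inequality forces $b$ to blow up at a finite point. Hence $|b|\le k$. Integrating over an interval of length $1/k$ gives $\int_I\varphi*g^2\le5k$, which proves (a).

By (a) and Cauchy–Schwarz, $|\log f(x)-\log f(y)|\le C\sqrt{k|x-y|}+Ck|x-y|$. So $\varphi*\log f-\log f=O(\sqrt k)$. Since $(\varphi*\log f)'=b$, (b) follows.

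Finally, $P([y,y+1])\le Cf(y)$, so (b) gives $|f^{(J)}|\le C_Jf$ for every $J$. On $[x-1,x+1]$ the function $f/f(x)-1$ is $O(\sqrt k)$ and has $J$th derivative $O(1)$. The Landau–Kolmogorov inequality, with $J$ large, gives (c). ∎

**Lemma A.2.** *Put $\beta=\omega^{-1/2}$. There is a kernel $K$ with $0\le\hat K\le1$, with $\hat K(\xi)=1$ for $||\xi|-\omega|\le\beta$, and with $|K(x)|\le C\beta(1+\beta|x|)^{-3}$, such that every regular $g$ satisfies*
$$
\|g-K*g\|_\infty\le A/\omega,\qquad \|g\|_\infty\le C\sqrt k.
$$

*Proof.* Take $K=L_2-L_1$, where
$$
\hat L_1=\zeta\Big(\frac{|\xi|-\omega+2\beta}{\beta}\Big),\qquad \hat L_2=\zeta\Big(\frac{|\xi|-\omega-\beta}{\beta}\Big).
$$
The stated properties of $K$ are immediate.

For the low frequencies, $L_1*g=\tilde L*b$, where $\tilde L$ has transform $e^{\xi^2/2}\hat L_1$. Hence
$$
|L_1*g|\le k\,\omega^Ce^{(\omega-\beta)^2/2}\le\omega^CAe^{-\sqrt\omega}.
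$$

For the high frequencies it suffices to work at $x=0$, with $f(0)=1$. Let $\ell=k^{-1/4}$, let $P_1$ be the restriction of $P$ to $[-2\ell,2\ell]$, and put $f_1=\varphi*P_1$. By Lemma A.1(b), $P_1$ has bounded mass on unit intervals. The kernel with transform $i\xi e^{-\xi^2/2}(1-\hat L_2)$ is bounded by $\omega^Ce^{-(\omega+\beta)^2/2}/(1+x^2)$. Therefore
$$
|f_1'-L_2*f_1'|\le\omega^CAe^{-\sqrt\omega}.
$$
On $[-\ell,\ell]$ we have $f_1'=gf+O(k)$ and $f=1+O(\sqrt k)$. Thus $f_1'(0)=g(0)+O(k)$ and $\int_{-\ell}^\ell|f_1'-g|\le Ck^{3/4}$. Both $f_1'$ and $g$ have bounded integrals over unit intervals, and $|L_2(x)|\le\omega^C(1+|x|)^{-5}$. It follows that $|L_2*(f_1'-g)(0)|\le\omega^Ck^{3/4}$.

These estimates prove the first bound. The second follows from $|K*g|^2\le\|K\|_1(|K|*g^2)\le Ck$. ∎

We now construct an approximate solution. Define
$$
q(y)=\int_0^y\frac{\pi u}{2}\coth\frac{\pi u}{2}\,du,\qquad F=e^{iq},\qquad W(y)=F(y+i).
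$$
The function $q$ is analytic for $|\operatorname{Im}y|<2$. For real $y$ and $|v|\le7/4$ we have $\operatorname{Re}q'(y+iv)=\pi|y|/2+O(1)$, so $|F(y+iv)|\asymp e^{-\pi v|y|/2}$. Shifting contours gives
$$
|\hat W^{(j)}(s)|\le C_je^{-3|s|/4}.\tag{4}
$$
Also $q'(y\pm i)=\frac\pi2(y\pm i)\tanh\frac{\pi y}2$, and $q(i)=i\log2$ because $\int_0^{\pi/2}u\cot u\,du=\frac\pi2\log2$. Hence, with $\vartheta(y)=\int_0^y\frac{\pi u}2\tanh\frac{\pi u}2\,du$,
$$
W(y)=\tfrac12\operatorname{sech}\big(\tfrac{\pi y}2\big)e^{i\vartheta(y)},\qquad F(y-i)=4\cosh^2\big(\tfrac{\pi y}2\big)W(y).\tag{5}
$$
Put
$$
\psi(x)=\omega x+q(x/\omega),\qquad g_*(x)=-2A\operatorname{Im}\{e^{i\omega x}W(x/\omega)\}.
$$
Then $\psi'\ge\psi'(0)=\omega+1/\omega$. By (5), $g_*(x)=-A\{\sin\omega x+o(1)\}$ for $|x|\le2$. Since $\int\operatorname{sech}^2(\pi y/2)\,dy=4/\pi$,
$$
\|g_*\|_2^2=2k\omega^{-2}+O(k\omega^{-4}).\tag{6}
$$

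**Lemma A.3.** *Some $t$-safe rule has slack at zero at least*
$$
V:=\frac{2k\omega}{\pi}\Big(1+\frac{3}{2\omega^2}-\frac{C}{\omega^3}\Big).
$$

*Proof.* We aim for the nonnegative even slack
$$
D_*(x)=A^2\,\frac{1-\cos\psi(x)}{\sinh^2(\pi x/2\omega)},\qquad D_*(0)=\frac{2k\omega}{\pi}(1+\omega^{-2})^2 .
$$
This function is analytic and decays exponentially in the strip $|\operatorname{Im}x|\le\omega$.

*Its integral.* Integrate along $\operatorname{Im}x=-\omega$ and expand $1-\cos\psi=1-\frac12e^{i\psi}-\frac12e^{-i\psi}$. The first term contributes $-4A^2\omega/\pi$, and the third contributes $O(k^2)$. Move the second to $\operatorname{Im}x=\omega$. It contributes $4A^2\omega^2\psi'(0)/\pi$ from the pole at zero, plus $O(k^2)$. Thus
$$
M:=\int D_*=4k+O(k^2).
$$

*Its transform.* By (5),
$$
D_*(x-i\omega)=2\omega^2e^{i\omega x}W(x/\omega)+A^2Y(x),\qquad |Y(x)|\le2\operatorname{sech}^2(\pi x/2\omega).
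$$
With $s=\omega(\xi-\omega)$, this gives
$$
\hat D_*(\xi)=e^{-\omega\xi}\{2\omega^3\hat W(s)+A^2\hat Y(\xi)\}.\tag{7}
$$

*Deconvolution.* Let $m(\xi)=\zeta(|\xi|-2\omega+1)$, and define $p$ by $\hat p=m\,e^{\xi^2/2}\hat D_*$. For $|\xi|\ge2\omega-1$, (7) bounds $\hat D_*$ and its first two derivatives by $\omega^Ce^{-\omega|\xi|}$. Therefore
$$
|\varphi*p-D_*|\le k^{3/2}/(1+x^2).\tag{8}
$$
Let $h$ be the odd Schwartz function with $-2h'=p-M\varphi$. On $0\le\xi\le1$, both $\hat h$ and $\hat h'$ are $O(k\omega^C)$, because the first two absolute moments of $D_*$ are of that order. For $\xi\ge1$, (7) gives
$$
\hat h(\xi)=iA\omega\,\frac{\omega}{\xi}\,m(\xi)\,e^{s^2/2\omega^2}\hat W(s)+\text{remainder},
$$
where the remainder and its derivative have $L^2$ norm $O(k\omega^C)$.

For $\xi\ge0$ we have $\hat g_*(\xi)=iA\omega\hat W(s)+O(A\omega e^{-3\omega(\xi+\omega)/4})$. Where $m\ne0$ and $\xi\geq 1$ we have $|s|\le\omega^2$, so $s^2/2\omega^2\le|s|/2$. Treating $|s|\le\omega^2/2$ and $|s|>\omega^2/2$ separately, (4) yields
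$$
\Big|\frac\omega\xi\,m\,e^{s^2/2\omega^2}-1\Big|\,|\hat W(s)|\le C\omega^{-2}e^{-|s|/5}\qquad(\xi\ge1).
$$
Consequently $\|h-g_*\|_2^2\le Ck\omega^{-6}$. The same expression for $\hat h$ gives $\|h\|_1\le\omega^CA$. By (6), $\|h\|_2^2=2k\omega^{-2}+O(k\omega^{-4})$.

*The rule.* Put $\lambda=1-\frac12\omega^{-2}-\omega^{-3}$ and
$$
\varrho=\lambda M\varphi+h^2+2k|h|+\frac{C_1k^{3/2}}{1+x^2},\qquad \bar g(x)=k-\frac12\int_{-\infty}^x\varrho .
$$
For small $t$ we have $\int\varrho\le4k$, so $|\bar g|\le k$. The rule $g=\lambda h+\bar g$ then satisfies
$$
t-g^2-2g'\ge\lambda p+C_1k^{3/2}/(1+x^2).
$$
Convolve with $\varphi$ and use (8). If $C_1$ is a large enough constant, the slack is at least $\lambda D_*\ge0$. Finally, $\lambda D_*(0)\ge V$. ∎

**Lemma A.4.** *The slack of a regular $g$ satisfies, for $1/2\le z\le1$,*
$$
D(0)+\tfrac19D(z)\le\frac{2k\omega}{\pi}(1+C\omega^{-2}),\tag{9}
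$$
$$
\frac{2\pi D(0)}{\omega+1/\omega}+\frac12\int_{|x|\le\omega^2}(g-g_*)^2\le4k+2k\omega^{-2}+Ck\omega^{-3}.\tag{10}
$$

*Proof.* We use two phase functions. The first is $\Psi=\psi$. The second is
$$
\Psi(x)=\psi(x)+6\arctan\{\omega(x-z')\}+6\arctan(\omega z'),\qquad |z'-z|\le1/\omega.
$$
As $z'$ varies, $\Psi(z)$ covers an interval of length $3\pi-o(1)$, so we may arrange that $\Psi(z)\in2\pi\mathbb Z$. This second phase has $\Psi'(0)=\omega+O(1/\omega)$ and $\Psi'(z)\le8\omega$.

In both cases $\Psi(0)=0$ and $\Theta:=e^{i\Psi}=e^{i\psi}\Pi$, where $\Pi$ is analytic with $|\Pi|\le1$ in the upper half-plane. Consider the quadrature measure (compare Clark, 1972)
$$
Q=\sum_{x:\ \Psi(x)\in2\pi\mathbb Z}\frac{2\pi}{\Psi'(x)}\,\delta_x .
$$
Put $\chi(x)=e^{-x^2/2\omega^4}$, $\tilde\chi=\varphi*\chi$ and $\Delta=\varphi*(\chi Q)-\tilde\chi$. Poisson summation in the variable $\Psi$ gives
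$$
\Delta(x)=2\operatorname{Re}\sum_{j\ge1}\int\varphi(x-\theta)\chi(\theta)\Theta(\theta)^j\,d\theta .
$$
Move each integral to $\operatorname{Im}\theta=\omega$, where $|\Theta|\le e^{-\omega^2}$, and sum. This gives
$$
\Delta(x)=2e^{-\omega^2/2}\operatorname{Re}\{e^{i\omega x}(\varphi*U)(x)\},\qquad
U(\theta)=W(\theta/\omega)\,\frac{\chi\Pi}{1-\Theta}(\theta+i\omega).
$$
By (5), in both cases
$$
|\Delta|+|\Delta'|\le CAe^{-|x|/\omega}.\tag{11}
$$
When $\Psi=\psi$, we use $\chi(\theta+i\omega)=1+O((\theta^2+\omega^2)/\omega^4)$ and Taylor's formula for $W$ to obtain
$$
|\Delta'-\tilde\chi g_*|\le CA\omega^{-2}e^{-|x|/\omega}.\tag{12}
$$

Now $D=\varphi*(t-g^2-2g')$. Integration by parts gives
$$
\int\chi D\,dQ=t\int(\tilde\chi+\Delta)+2\int\chi'b-\int(\tilde\chi+\Delta)g^2+2\int\Delta'g .
$$
Since $\int|\chi'|=2$, Lemma A.1(a) and (11) imply
$$
\int\chi D\,dQ\le4k+2\int\Delta'g-\int\tilde\chi g^2+Ck^{3/2}.\tag{13}
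$$

Note that $\tilde\chi\ge1/2$ on $|x|\le\omega^2$. There $2\Delta'g-\tilde\chi g^2\le2\Delta'^2$, and elsewhere $\Delta'$ is negligible by (11). So the right side of (13) is at most $4k+Ck\omega^{-2}$. With the second phase, keeping only the atoms of $Q$ at $0$ and $z$ proves (9).

With the first phase, (12) and Lemma A.1(a) allow us to replace $\Delta'$ by $\tilde\chi g_*$, at a cost $CA\omega^{-2}\sqrt{\omega k}\le Ck\omega^{-3}$. Complete the square, use (6), and keep only the atom at $0$. This proves (10). ∎

*Proof of Proposition 3.1.* The rule $g=g_{G,t}$ is regular and maximizes $(1-w)D(0)+wD(z)$. Lemma A.3 therefore gives $D(0)+2wD(z)\ge V$. Comparison with (9) shows that $D(z)\le Ck/\omega$, and hence that $D(0)\ge V-Cwk/\omega$.

Substitute this in (10). The terms $4k+2k\omega^{-2}$ cancel, leaving
$$
\int_{|x|\le\omega^2}(g-g_*)^2\le Ck(\omega^{-3}+w\omega^{-2})\le CA^2\omega^{1/3}.
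$$
We have $\|K\|_2^2\le C\omega^{-1/2}$ and $\|g-g_*\|_\infty\le C\sqrt k$. So for $|x|\le2$,
$$
|K*(g-g_*)(x)|\le CA\omega^{-1/12}+C\sqrt k\,\omega^{-3}=o(A).
$$
Finally, $g-K*g=o(A)$ by Lemma A.2, and $g_*-K*g_*=o(A)$ by (4). Thus $g-g_*=o(A)$ on $[-2,2]$. ∎

## Appendix B: Proof of Proposition 3.2

The function $\Gamma$ is translation invariant, and $|\Gamma|\le C\sqrt k$ by Lemma A.2. For a single observation, $\Gamma=0$ by symmetry. We need three lemmas.

After a translation, any three observations can be written as
$$
x=(u,\,-u+v,\,-u-v),\qquad u=\tfrac14(2x_1-x_2-x_3),\quad v=\tfrac12(x_2-x_3).
$$
For $u>1$ let $a(u)$ be the positive solution of $a=u\tanh(ua)$. The points $\pm a(u)$ are the maximizers of $e^{-\theta^2/2}\cosh u\theta$, and they are nondegenerate.

Put $u_*=(\frac32\log2)^{1/2}>1$, so that $a(u_*)=u_*/3$. The ratio $y=a(u)/u$ satisfies $u^2=y^{-1}\operatorname{artanh}y$. It therefore has positive derivative in $u$, and $a'(u_*)>1/3$.

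**Lemma B.1.** *For $(u,v)$ near $(u_*,0)$, we have $\hat G_x=(1-w)\delta_{y_0}+w\delta_{y_0+z}$, where $1/2\le z\le1$ and*
$$
y_0=-\max\{u/3,\,a(u)\}+O(v^2),\qquad 0\le w\le C(|u-u_*|+v^2).
$$

*Proof.* The ratio $f_{\hat G_x}(-u+v)/f_{\hat G_x}(-u-v)$ is $1+O(v)$. Hence, in $C^2[-2,2]$, the function $\Lambda$ of (1) is a constant multiple of
$$
e^{-\theta^2/2}(e^{u\theta}+\gamma e^{-u\theta})+O(v^2),\tag{14}
$$
for some $\gamma=\gamma(x)>0$.

At $(u_*,0)$ the candidate $\delta_{-u_*/3}$ gives $\gamma=2e^{-2u_*^2/3}=1$. It satisfies (1), so it is the NPMLE. By uniqueness and compactness, $\hat G_x$ is continuous in $x$. For nearby $(u,v)$ its support therefore lies in the two local maximizers $y_0$ and $y_0+z$ of $\Lambda$. These are close to $\mp u_*/3$, and $y_0$ carries positive mass.

Consider the main term of (14). Its left peak minus its right peak vanishes at $\gamma=1$ and has positive derivative in $\gamma$. The left maximizer moves left as $\gamma$ increases. Since $y_0$ is a global maximizer, $\gamma\ge1-O(v^2)$, and so
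$$
y_0\le-a(u)+O(v^2).
$$
If $w>0$ the peaks are equal. Then $\gamma=1+O(v^2)$ and $y_0=-a(u)+O(v^2)$.

The identities $\int\Lambda'\,d\hat G_x=0$ and $\int\theta(\Lambda-1)\,d\hat G_x=0$ show that $\hat G_x$ has mean $\bar x$. Thus $y_0+wz=-u/3$. In particular $y_0\le-u/3$, with equality if $w=0$. Both assertions follow. ∎

**Lemma B.2.** *For every $\eta\in(0,1)$ and all small $t$, there are $\theta_1,\theta_2,\theta_3$ with*
$$
|\mathbb E\,\Gamma(\theta_1+Z_1,\theta_2+Z_2,\theta_3+Z_3)|\ge k^{1/2+\eta}.
$$

*Proof.* Write $u=u_*+s/\omega$, and put
$$
\tau=\tfrac43\omega u_*,\qquad \mu_-=\tfrac43,\qquad \mu_+=1+a'(u_*)>\mu_- .
$$
Lemma B.1 and Proposition 3.1 give, uniformly for $|u-u_*|,|v|\le\omega^{-3/4}$,
$$
\Gamma=-A\{S(s)+o(1)\},\qquad S(s)=\sin(\tau+\mu_\pm s)\quad\text{for }\pm s\ge0.\tag{15}
$$

The change of frequency at $s=0$ gives $S$ a component at arbitrarily low frequencies. To see this, let $\kappa$ have a smooth, even, nonnegative transform supported in $[-\eta,\eta]$, with $\hat\kappa(0)=1$. Integrating over each half-line gives
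$$
\int S\kappa=I_0\cos\tau,\qquad \int S\kappa'=-I_1\sin\tau,
$$
where
$$
I_j=\frac1{2\pi}\int\xi^j\hat\kappa(\xi)\Big(\frac1{\mu_++\xi}-\frac1{\mu_-+\xi}\Big)d\xi .
$$
The expression in parentheses is negative and strictly increasing on $(-1,1)$, so $I_0<0<I_1$. Whatever the value of $\tau$, some $\kappa_1\in\{\kappa,\kappa'\}$ therefore has $|\int S\kappa_1|\ge c_\eta>0$.

Put $T(u,v)=\omega^2\kappa_1(\omega(u-u_*))\,\kappa(\omega v)$. Outside the region where (15) holds, the integral of $|T|$ is smaller than every power of $1/\omega$, while $|\Gamma|\le C\omega^{3/2}A$. Hence
$$
\Big|\iint\Gamma T\,du\,dv\Big|\ge c_\eta A/2 .
$$

The noises in $u$ and $v$ are independent normal variables with variances $3/8$ and $1/2$. Since $\hat T$ is supported in $[-\eta\omega,\eta\omega]^2$, the function $T$ is the convolution of their joint density with a function $\tilde T$ satisfying
$$
\|\tilde T\|_1\le C_\eta\,\omega^Ce^{7\eta^2\omega^2/16}.
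$$
The supremum of $|\mathbb E\Gamma|$ is at least $c_\eta A/(2\|\tilde T\|_1)$. For small $t$ this exceeds $k^{1/2+\eta}$. ∎

A large bias does not by itself imply a large risk. We also need the bias to disappear when the first observation is far from the others.

**Lemma B.3.** *Fix $N_0$ and $\gamma\in(0,1/2)$, and put $\ell=k^{-\gamma}$. For small $t$, if $N\le N_0$ and $|x_i-x_1|\ge3\ell$ for all $i\ge2$, then $|\Gamma(x)|\le k^{1/2}\ell^{-1/7}$.*

*Proof.* Take $x_1=0$. By (2), the other observations contribute $O(e^{-\ell^2})$ to $\Lambda$ and $\Lambda'$ on $[-\ell,\ell]$. At an atom of $\hat G_x$ we have $\Lambda=1$ and $\Lambda'=0$. So every atom in $[-\ell,\ell]$ lies in $[-k,k]$.

Write $g=g_{\hat G_x,t}=f'/f$, with $f=\varphi*P$ scaled so that $f(0)=1$. Let $\chi(\theta)=\zeta(2|\theta|/\ell-1)$. By (M1), $D=0$ holds $P$-almost everywhere on $k<|\theta|\le\ell$. Also $D\ge0$, $|D'|\le C\sqrt k$ and $P([-k,k])\le C$. Hence
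$$
\int\chi(\theta)\{D(\theta)-D(-\theta)\}\,dP(\theta)\le Ck^{3/2}.
$$
Let $g_e$ and $g_o$ be the even and odd parts of $g$. Then $D(\theta)-D(-\theta)=-4\varphi*(g_og_e+g_e')(\theta)$. Let $\bar\chi(y)=\varphi*(\chi P)(y)/f(y)$ be the posterior mean of $\chi(\theta)$ given $X=y$. Integration by parts turns the last inequality into
$$
\int f\bar\chi\,g_e^2\le-\int f\bar\chi'\,g_e+Ck^{3/2}.\tag{16}
$$

Now $\bar\chi'(y)=\operatorname{Cov}(\chi(\theta),\theta\mid y)$, while $(\varphi*\chi)'(y)=\operatorname{Cov}(\chi(y+Z),Z)$. The posterior mean of the $j$th Hermite polynomial in $\theta-y$ is $f^{(j)}(y)/f(y)$. By Lemma A.1(c), each posterior moment of $\theta-y$ therefore differs from the corresponding moment of $Z$ by $O(k^{1/2-\rho})$.

Expand $\chi$ about $y$ to a fixed order $J$ with $\ell^{-J}\le k$, and compare the two covariances. Since $f=1+O(\sqrt k)$ on $[-2\ell,2\ell]$, we find there
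$$
f\bar\chi'=(\varphi*\chi)'+O(k^{1/2-\rho}/\ell).
$$
The first term is odd, so it integrates to zero against $g_e$. Lemma A.1(a) gives $\int_{-2\ell}^{2\ell}|g_e|\le C\sqrt{k\ell}$. Outside $[-2\ell,2\ell]$, the function $f\bar\chi'=(\varphi*(\chi P))'-g\,\varphi*(\chi P)$ has $L^1$ norm $O(e^{-\ell^2/4})$. As $f\bar\chi\ge1/2$ on $[-1,1]$, (16) yields
$$
\int_{-1}^1g_e^2\le Ck^{1-\rho}\ell^{-1/2}.
$$
By Lemma A.1(c), $|g_e|+|g_e'|\le Ck^{1/2-\rho}$. It follows that $|g_e(0)|^3\le Ck^{3/2-2\rho}\ell^{-1/2}$. Since $\Gamma(x)=g_e(0)$, taking $\rho$ small proves the lemma. ∎

*Proof of Proposition 3.2.* Let $b_\nu(\theta)=\mathbb E\,\Gamma(\theta+Z,Y_1,\dots,Y_m)$. Then $b_\nu'(\theta)=\mathbb E(Z\Gamma)$, so the risk in the proposition is at least $1+2b_\nu'(\theta)$.

Fix $\eta<1/100$, take $\theta_1,\theta_2,\theta_3$ from Lemma B.2, and put $\lambda=k^{2\eta}$. For $i,j\in\{0,1\}$ let $\nu_{ij}=\lambda(i\delta_{\theta_2}+j\delta_{\theta_3})$. Expanding the Poisson probabilities gives
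$$
\sum_{i,j}(-1)^{i+j}e^{(i+j)\lambda}b_{\nu_{ij}}(\theta_1)
=\lambda^2\,\mathbb E\,\Gamma(\theta_1+Z_1,\theta_2+Z_2,\theta_3+Z_3)+O(\lambda^3\sqrt k).
$$
So one of these measures, necessarily nonzero, satisfies
$$
|b_\nu(\theta_1)|\ge ck^{1/2+5\eta}.
$$

Apply Lemma B.3 with $\ell=k^{-42\eta}$ and with $N_0$ so large that $\lambda^{N_0}\le k$. If $\theta$ is at distance at least $4\ell$ from both $\theta_2$ and $\theta_3$, its hypotheses hold with probability $1-O(k)$. For such $\theta$,
$$
|b_\nu(\theta)|\le2k^{1/2+6\eta}.
$$
There is such a point within $27\ell$ of $\theta_1$ on each side. Using the left one if $b_\nu(\theta_1)>0$, and the right one otherwise, the mean value theorem gives a $\theta$ with
$$
b_\nu'(\theta)\ge ck^{1/2+47\eta}.
$$
Since $k=\sqrt t$ and $\eta$ is arbitrarily small, this proves the proposition. ∎

## Appendix C: Proof of Theorem 3.3

We need two deterministic lemmas. The first is a form of the classical consistency theorem that allows $X_1$ to be arbitrary.

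**Lemma C.1.** *If the empirical distributions $F_n$ of the samples converge weakly to $f_{G_0}(x)\,dx$, then $t(\hat G_n)\to t(G_0)$.*

*Proof.* Integrating (1) against $G_0$ gives $\int(f_{G_0}/f_{\hat G_n})\,dF_n\le1$. If $\hat G_n\to G$ vaguely along a subsequence, then $f_{\hat G_n}\to f_G$ locally uniformly. Fatou's lemma gives $\int f_{G_0}^2/f_G\le1$. Since $\int f_G\le1$, the Cauchy–Schwarz inequality forces $f_G=f_{G_0}$. Thus $\hat G_n\Rightarrow G_0$, and (M3) applies. ∎

The second lemma says that an isolated cluster is treated as a sample on its own, at the risk level set by the whole sample.

**Lemma C.2.** *Suppose that the $n$th sample contains fixed points $x=(x_1,\dots,x_N)$, and that its other points lie outside $[-1.9j_n,1.9j_n]$, where $j_n/\log n\to\infty$. If $t_n:=t(\hat G_n)\to t>0$, then $g_{\hat G_n}(x_1)\to\Gamma(x)$.*

*Proof.* Write $j=j_n$ and $g_n=g_{\hat G_n}$. By (2), every atom of $\hat G_n$ is within $\sqrt{2\log n}$ of an observation. So there is no atom with $j/2\le|\theta|\le3j/2$.

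Let $\mu_n$ be the restriction of $n\hat G_n$ to $[-j/2,j/2]$. On this interval, (2) shows that
$$
\Lambda(\theta)=\sum_{i\le N}\frac{\varphi(x_i-\theta)}{(\varphi*\mu_n)(x_i)}+O(ne^{-cj^2}).
$$
It follows that the $\mu_n$ have a common compact support. Integrating against $\mu_n$ shows that their mass tends to $N$. Every limit of $\mu_n/N$ satisfies (1) for the sample $x$. Hence $\mu_n\Rightarrow N\hat G_x$.

Put $g_n^\circ=\min(1,t_n/t)\,g_{\hat G_x,t}$. By convexity this rule is $t_n$-safe. Both $g_n^\circ$ and $g_n$ are bounded uniformly in $n$. We join them across the gap, using
$$
\zeta_0(y)=e^{-\gamma||y|-j|},\qquad \zeta_1=(1-\zeta_0)1_{\{|y|<j\}},\qquad \zeta_2=(1-\zeta_0)1_{\{|y|\ge j\}},
$$
with $0<\gamma\le1$. Let $\tilde g_n=\zeta_1g_n^\circ+\zeta_2g_n$. For $i=1,2$,
$$
|\zeta_i(\theta+z)-\zeta_i(\theta)|\le\gamma|z|e^{|z|}\zeta_0(\theta).
$$
Freezing the coefficients at $\theta$ and using convexity therefore gives
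$$
R(\tilde g_n,\theta)\le\zeta_0(\theta)+\zeta_1(\theta)R(g_n^\circ,\theta)+\zeta_2(\theta)R(g_n,\theta)+C\gamma\zeta_0(\theta).
$$
Here $C$ may depend on $\epsilon$ and $t$, but not on $n$ or $\gamma$. Fix $\gamma$ with $C\gamma\le t/2$. Then $\tilde g_n$ is $t_n$-safe for large $n$.

At every atom of $\hat G_n$ we have $\zeta_0\le e^{-\gamma j/2}=o(1/n)$. The inequality $r(\hat G_n,g_n)\le r(\hat G_n,\tilde g_n)$, multiplied by $n$, thus gives
$$
\int R(g_n,\theta)\,d\mu_n\le\int R(g_n^\circ,\theta)\,d\mu_n+o(1).
$$

The functions $y+g_n(y)$ are nondecreasing, so Helly's theorem gives pointwise subsequential limits of $g_n$. Any such limit is $t$-safe, and its Bayes risk under $\hat G_x$ is at most that of $g_{\hat G_x,t}$. By uniqueness it equals $g_{\hat G_x,t}$ almost everywhere. By monotonicity and the continuity of $g_{\hat G_x,t}$, it does so everywhere. ∎

*Proof of Theorem 3.3.* First note that $t(G)>0$ for every prior. The only $0$-safe rule is $g=0$, and it is not of the form $f_P'/f_P$.

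(i) Put $t=t(G_0)$ and take any sequence of values of $\theta$. By Lemma C.1, $t(\hat G_n)\le2t$ with probability tending to one. On that event Lemma A.2 gives $\|g_{\hat G_n}\|_\infty\le Ct^{1/4}$. On its complement we use (M2). Since
$$
\{\hat\delta_n(X_1)-\theta\}^2\le(|Z_1|+\|g_{\hat G_n}\|_\infty)^2,
$$
the assertion follows.

(ii) Let $t<t(\delta_0)$ be small, and take $\nu$ and $\theta$ from Proposition 3.2. Let $|\nu|$ be the mass of $\nu$, and let $\nu_j$ be the translate of $\nu/|\nu|$ by $j^2$. With probabilities $p_j$ proportional to $e^{-\sqrt j}$, define
$$
G_0=(1-\alpha)\,\mathcal N(0,\sigma^2)+\alpha\sum_{j\ge1}p_j\nu_j .
$$
This prior has finite moments of all orders.

When $\alpha=0$, we have $t(G_0)>t$ at $\sigma=0$, and by (3) we have $t(G_0)<t$ at some large $\sigma$. By (M3), both inequalities persist for all sufficiently small $\alpha>0$. For each such $\alpha$, the intermediate value theorem gives a $\sigma>0$ with $t(G_0)=t$.

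Since $p_{j+1}/p_j\to1$, we can choose $j_n\sim(\log n)^2$ with $n\alpha p_{j_n}\to|\nu|$. Give the first observation the mean $j_n^2+\theta$, and move the origin to $j_n^2$. Then $X_1=\theta+Z_1$, and:

- the observations from the component $\nu_{j_n}$ converge in total variation to a Poisson process with intensity $\varphi*\nu$;
- with probability tending to one, all remaining observations lie outside $[-1.9j_n,1.9j_n]$;
- $t(\hat G_n)\to t$ in probability, by Lemma C.1 and translation invariance.

Couple the cluster with its Poisson limit. Lemma C.2, applied along almost surely convergent subsequences, gives
$$
g_{\hat G_n}(X_1)\to\Gamma(\theta+Z_1,Y_1,\dots,Y_m)\quad\text{in probability.}
$$
The translations are bounded by (M2), so the risk of the first observation converges to the expectation in Proposition 3.2. That expectation is at least $1+t^{1/4+\eta}$. ∎
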